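# The Logarithmic Price of Boundary Correction via Iterated Gaussian Twicing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Iterated twicing ($L_2$ boosting) of the Nadaraya-Watson estimator is studied at a boundary point. For the Gaussian kernel, a regular design on $[0,1]$ and Hölder smoothness $s>1$, the best attainable worst-case mean squared error has exact order $n^{-2s/(2s+1)}\log n$. The optimum is over all bandwidths and up to $\exp(n^\gamma)$ iterations, for some $\gamma>0$. In this range iteration removes the boundary bias, but always misses the minimax rate by at least a factor $\log n$. The same order is obtained for Gaussian kernel ridge regression with ridge parameter at least $\exp(-n^\gamma)$. For the Gaussian, logistic and Cauchy kernels, the rescaled boundary equivalent kernels of iterated twicing converge to a single Bessel kernel.

## 1. Introduction

Consider observations
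$$Y_i=m(x_i)+\varepsilon_i,\qquad x_i\in[0,1],\quad i=1,\dots,n,$$
with uncorrelated errors of mean zero and variance $\sigma^2>0$. We wish to estimate the boundary value $m(0)$. Fix $s>1$ and put $l=\lceil s\rceil-1$. Let $\Sigma(s)$ be the class of functions with $|m^{(j)}|\le1$ for $j\le l$ and $|m^{(l)}(x)-m^{(l)}(y)|\le|x-y|^{s-l}$, and write
$$\mathrm{MSE}^*(\hat m)=\sup_{m\in\Sigma(s)}E\{\hat m(0)-m(0)\}^2 .$$
The minimax order is $n^{-2s/(2s+1)}$, and local polynomial fitting attains it; see Stone (1980) and Fan and Gijbels (1996).

For a kernel $K$ and a bandwidth $h$, the iterated twicing estimator $\tilde m_k$ is computed as follows.

Step 1: Let $\tilde m_1$ be the Nadaraya-Watson estimator.

Step 2: Given $\tilde m_j$, smooth the residuals $Y_i-\tilde m_j(x_i)$ with the same kernel and bandwidth.

Step 3: Add the result to $\tilde m_j$ to get $\tilde m_{j+1}$, and continue until $\tilde m_k$ is reached.

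The case $k=2$ is the twicing of Tukey (1977), which Stuetzle and Mittal (1979) related to higher-order kernels. The iteration was studied by Bühlmann and Yu (2003), Di Marzio and Taylor (2008), and Cornillon, Hengartner and Matzner-Løber (2008). Park, Lee and Ha (2009) proved that a fixed number of steps gives the minimax rate at interior points, for a sufficiently smooth design density.

Jo (1997) asked whether residual smoothing also corrects the boundary, and stated that one twicing step lowers the boundary bias from order $h$ to $h^2$. That statement is incorrect, as we explain in Section 3, but the question remains when $k$ may grow with $n$.

In this paper we answer it for the Gaussian kernel, under the design condition (D) below and for $2\le k\le\exp(n^\gamma)$. For $n^{-2/5}\le h\le n^{-1/(4s+2)}$, Theorem 2 gives the two-sided formula
$$\mathrm{MSE}^*(\tilde m_k)\asymp(\log k)\left\{\frac{h^2}{k^2}+h_e^{2s}+\frac1{nh_e}\right\},\qquad h_e=\frac h{\sqrt{\log k}} .\tag{1.1}$$
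The first term forces $k$ to grow like a power of $n$, and the factor in front then costs $\log n$. Theorem 3 shows that no other bandwidth does better and identifies all rate-optimal tunings. Both rest on Theorem 1, which describes the boundary equivalent kernel for a wide class of kernels.

The method also applies to Gaussian kernel ridge regression. Hamm and Steinwart (2021) and Lin and Reimherr (2025) bound its integrated risk. Hou and Li (2026) bound its squared uniform risk, in one dimension by $n^{-2s/(2s+1)}(\log n)^{7/2}$, under weaker design assumptions than ours. They do not determine whether the minimax uniform rate $(\log n/n)^{2s/(2s+1)}$ is attainable. Theorem 4 gives the exact order at the boundary. It implies that this uniform rate is not attainable in our setting, for any bandwidth and any ridge parameter at least $\exp(-n^\gamma)$.

## 2. Asymptotic boundary MSE of the iterated twicing estimator

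Write $\hat g(\xi)=\int e^{-i\xi x}g(x)dx$. We use two assumptions.

**(D)** There is a positive Lipschitz density $f$ on $[0,1]$ such that
$$\sup_x\Big|n^{-1}\#\{i:x_i\le x\}-\int_0^xf\Big|\le n^{-1/2}\log n .$$

**(K)** $K$ is a symmetric probability density, smooth on $[0,\infty)$, with $|K^{(j)}(x)|\le C_j(1+x)^{-2-j}$ there for all $j\ge0$. Its transform $\hat K$ is strictly decreasing on $[0,\infty)$. For $\xi\ge1$, $\hat K(\xi)\ge e^{-C\xi^2}$ and $\int_\xi^\infty\hat K\le C\xi\hat K(\xi)$.

A random sample from $f$ satisfies (D) with probability tending to one, and our results then concern the conditional risk. The Gaussian, logistic, Cauchy and Laplace kernels satisfy (K). Constants in $\lesssim$ and $\asymp$ may depend on $K,s,f,\sigma$ and the order of a derivative, but not on $n,h,k$.

We measure distance in bandwidths. Put $z_i=x_i/h$, $K_y=K(\cdot-y)$ and
$$\mu=\frac1{nhf(0)}\sum_i\delta_{z_i},\qquad D=K*\mu,\qquad\rho=\frac\mu D,\qquad Sg=\frac{K*(g\mu)}D,\qquad AF=K*(F\rho).$$
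Thus $S$ is the Nadaraya-Watson smoother. Let $H$ be the reproducing kernel Hilbert space of $K$, with $\|F\|_H^2=(2\pi)^{-1}\int|\hat F|^2/\hat K$, and let $\|\cdot\|_\rho$ be the norm of $L^2(\rho)$. Schur's test with the function $D$ gives $\|A\|\le1$ on $L^2(\rho)$. Hence $0\le A\le I$ on $H$ as well, where $\langle AF,F\rangle_H=\|F\|_\rho^2$.

Define
$$F_i=(I-A)^iK_0,\qquad G_k=\sum_{i=0}^{k-1}F_i,\qquad\nu_k=\delta_0-G_k\rho ,$$
so that $F_k=K*\nu_k$. From $D\,Sg=A(Dg)$ and the symmetry of $K$, we get
$$\tilde m_k(0)=\sum_iv_iY_i,\qquad v_i=\frac{G_k(z_i)}{nhf(0)D(0)} .\tag{2.1}$$
The bias is $-e_k(m(h\,\cdot))$, where
$$e_k(g)=(I-S)^kg(0)=g(0)-\frac1{D(0)}\int G_kg\,d\mu=\frac{\nu_k(Dg)}{D(0)} .\tag{2.2}$$

We compare $G_k$ with $W=(A+\lambda)^{-1}K_0$. Let $\omega$ be the spectral measure of $A$ at $K_0\in H$, and put $\|F\|_\lambda^2=\|F\|_\rho^2+\lambda\|F\|_H^2$. Define
$$P(\lambda)=\|W\|_\lambda^2=W(0),\qquad N(\lambda)=\lambda\|W\|_H^2=\int\frac{\lambda\,d\omega(t)}{(t+\lambda)^2} .$$
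We have $G_k=q(A)K_0$ with $q(t)=\{1-(1-t)^k\}/t$. For $\lambda=1/k$ and $0\le t\le1$, considering $t\le\lambda$ and $t>\lambda$ separately gives
$$0\le q(t)-\frac1{t+\lambda}\le\frac{4\lambda}{(t+\lambda)^2},\qquad\text{hence}\qquad\|G_k-W\|_\lambda^2\le16N(\lambda).\tag{2.3}$$

The *limiting design* is obtained by taking $\mu$ to be Lebesgue measure on $(0,\infty)$. Then $D$ is the distribution function $\Phi$ of $K$, and $w_k=2G_k$ is the *boundary equivalent kernel*.

For $k\ge2$ define $\Omega$, $V$ and $r$ by
$$\hat K(\Omega)=\frac1k,\qquad V=\frac1{2\pi}\int_{-\Omega}^\Omega\log\{k\hat K(\xi)\}d\xi,\qquad r=\frac V\Omega .$$
Here $\Omega$ is the frequency at which the interior filter $1-(1-\hat K)^k$ cuts off. Under (K), $1\lesssim\Omega\lesssim V\lesssim\Omega^3$. Indeed $\log k\lesssim\Omega^2$, and the tail condition gives $k\hat K(\Omega/M)\ge(M-1)/C$ when $\Omega\ge M>1$.

For the Gaussian kernel, $\Omega^2=2\log k$ and $V=\Omega^3/(3\pi)$. We have $r\to\infty$ whenever $\hat K(2\xi)/\hat K(\xi)\to0$, which includes the logistic and Cauchy kernels.

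**Theorem 1.** Assume (K). For all $k\ge2$, the boundary equivalent kernel has the following properties.

(a) With $J_1$ the Bessel function of order one,
$$\int_0^\infty\left\{\frac1Vw_k\Big(\frac xV\Big)-\frac{J_1(2\sqrt x)}{\sqrt x}\right\}^2dx\lesssim r^{-2/3},\qquad\int_0^\infty w_k^2=V\{1+O(r^{-1/3})\}.$$

(b) There is a real function $g$ on $[0,\infty)$ with $\sup|g^{(j)}|\lesssim\Omega^j$ for every $j\ge0$, such that $g(0)-\int_0^\infty w_kg\ge\sqrt r$.

So when $r$ is large, both the variance and the worst-case squared bias are at least of order $r$ times those of an ordinary kernel of width $1/\Omega$.

The proof adapts Wiener-Hopf factorization, from which Yovits and Jackson (1955) obtained an integral like $V$ for stationary filtering. The normalization by $\Phi$ makes our problem nonstationary. We handle this by replacing $\Phi(x)$ with the Fourier multiplier $\Phi(V/\xi^2)$.

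**Proof.** All objects refer to the limiting design, with $\lambda=1/k$. The statements about $W$ hold for all real $k\ge2$.

*(i) Approximate factorization*

Let $u=W/\Phi$ on $(0,\infty)$, let $u=0$ elsewhere, and put $T=1-\hat u$. Then $W=kK*(\delta_0-u)$. Hence $Qu=kK$ in $L^2(0,\infty)$, where $Qv=kK*v+\Phi v$ and $Q\ge1/2$.

Let $H_+^2$ be the Hardy space of transforms of functions in $L^2(0,\infty)$, and let $\mathcal C$ be the orthogonal projection onto it. For real $a\in L^2$, $\operatorname{Re}\mathcal Ca=a/2$. Put
$$\psi(\xi)=\begin{cases}2k\hat K(\xi),&|\xi|\le\Omega,\\2\Phi(V/\xi^2),&|\xi|>\Omega,\end{cases}\qquad T_*=\exp(-\mathcal C\log\psi).$$
The function $\log\psi$ is even, nonnegative, bounded and integrable. Therefore $|T_*|^2=1/\psi\le1$, both $T_*$ and $1/T_*$ extend to bounded analytic functions in the lower half-plane, and both differ from $1$ by an element of $H_+^2$. Write $T_*=1-\hat u_*$.

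Let $\ell(\eta)=\log\{2\Phi(\eta^{-2})\}$ and $U=\exp(-\mathcal C\ell)$, so that $|U|\le1$ and $U-1\in L^2$. By (K), $\eta\ell'(\eta)$ and its derivative lie in $L^2$. Since $\mathcal C$ commutes with dilations and with differentiation, $\eta(\mathcal C\ell)'=\mathcal C(\eta\ell')$ is bounded. Thus $|U'(\eta)|\lesssim1/|\eta|$.

The function $a=\log\psi-\ell(\cdot/\sqrt V)$ is even, nonnegative and supported in $[-\Omega,\Omega]$. Moreover $V_1=(2\pi)^{-1}\int a$ lies in $[V,V+\Omega]$. For $|\xi|\ge2\Omega$ we therefore have
$$T_*(\xi)=e^{i\theta(\xi)}U(\xi/\sqrt V),\qquad\theta(\xi)=\frac1{2\pi}\int\frac{a(\eta)}{\xi-\eta}d\eta,\tag{2.4}$$
with
$$\theta=\frac V\xi+O\Big(\frac\Omega{|\xi|}+\frac{V\Omega^2}{|\xi|^3}\Big),\qquad-\theta'=\frac{V_1}{\xi^2}e^{O(\Omega/|\xi|)},\qquad|\theta''|\asymp\frac V{|\xi|^3}.\tag{2.5}$$

The function $b=1-\Phi$ on $[0,\infty)$ has an extension lying in $L^2(\mathbb R)$ together with three derivatives. So $b(x)=\int e^{i\tau x}\beta(\tau)d\tau$ for $x\ge0$, with $\int(1+\tau^2)|\beta|<\infty$.

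The residual $kK-Qu_*$ is the restriction to $(0,\infty)$ of a function with transform $(k\hat K+1)T_*-\beta*T_*-1/2$. Now $\psi T_*-1=1/\overline{T_*}-1$ is the transform of a function supported in $(-\infty,0]$. Subtracting half of it does not change the restriction, and leaves
$$\Gamma=(k\hat K+1-\psi/2)T_*-\beta*T_* .$$
This function is uniformly bounded. For $|\xi|>\Omega$ it equals $k\hat KT_*+b(V/\xi^2)T_*-\beta*T_*$.

Let $|\xi|\ge4\Omega$. By (2.4), (2.5) and $V\lesssim\Omega^3$,
$$|T_*(\xi-\tau)-e^{-i\tau\theta'(\xi)}T_*(\xi)|\lesssim\frac{|\tau|}{|\xi|}+\frac{\tau^2V}{|\xi|^3}\lesssim(1+\tau^2)\frac\Omega{|\xi|}.$$
For $|\tau|\le|\xi|/2$ this is Taylor's formula, and otherwise it follows from $|T_*|\le1$. Integrating against $\beta$ gives $\beta*T_*=b(-\theta')T_*+O(\Omega/|\xi|)$. Since $b'(x)$ and $xb'(x)$ are bounded, (2.5) also gives $b(-\theta')=b(V/\xi^2)+O(\Omega/|\xi|)$.

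With the tail condition in (K), we conclude that $\int|\Gamma|^2\lesssim\Omega$. As $Q\ge1/2$, it follows that $\langle Q(u-u_*),u-u_*\rangle\lesssim\Omega$, and so
$$\int(1+k\hat K)|T-T_*|^2\lesssim\Omega .\tag{2.6}$$

*(ii) Approximation of variance*

We have $N(\lambda)=(2\pi)^{-1}\int k\hat K|T|^2\lesssim\Omega$, by (2.6) and (K). For the reverse bound, put $v(\xi)=T(\Omega\xi)/T_*(\Omega\xi)-1$. By (2.6), $v$ lies in a fixed ball of $H_+^2$, and
$$N(\lambda)\ge\frac\Omega{4\pi}\int_{-1}^1|1+v|^2 .$$
By weak compactness, the integral attains its infimum over that ball. The infimum is positive, because $(1+v)/(1+i\xi)$ is a nonzero element of $H_+^2$ and cannot vanish on an interval. Hence $N(\lambda)\asymp\Omega$.

Let $J(x)=J_1(2\sqrt x)/\sqrt x$ and $J_V(x)=VJ(Vx)$. Then $\int_0^\infty J^2=1$ and $|J(x)|\lesssim\min(1,x^{-3/4})$. The power series of $J$ gives the Laplace transform $1-e^{-1/p}$, so $\hat J_V=1-e^{iV/\xi}$. By (2.4)–(2.6),
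$$\|u-J_V\|_2^2+\|u_*-J_V\|_2^2\lesssim\Omega+(V\Omega^2)^{1/3}+V^{1/2}\lesssim Vr^{-2/3}.$$
Also $\|(2\Phi-1)J_V\|_2^2\lesssim V^{1/2}$, and (2.3) gives $\|w_k-2\Phi u\|_{L^2(0,\infty)}^2\lesssim\Omega$. This proves (a).

Since $P=\int\Phi u^2+N$, treating large and bounded $r$ separately also gives
$$N(\lambda)\asymp\Omega,\qquad P(\lambda)\asymp V .\tag{2.7}$$

*(iii) Lower bound for bias*

Fix a smooth nonzero $\chi\ge0$ supported in $[1,2]$. For $M\ge2$ put
$$g_0(x)=\int\chi\Big(\frac\xi{M\Omega}\Big)\overline{T_*(\xi)}e^{-i\xi x}d\xi .$$
Then $\|g_0\|_2^2\lesssim M\Omega$. Since $|T_*|^2\ge1/2$ on the range of integration, (2.6) gives
$$\operatorname{Re}\Big\{g_0(0)-\int ug_0\Big\}=\operatorname{Re}\int\chi\Big(\frac\xi{M\Omega}\Big)\overline{T_*}\,T\,d\xi\ge(cM-C\sqrt M)\Omega .$$

Van der Corput's lemma (Stein, 1993, Chapter VIII) states that $|\int e^{i\phi}p|\le C(\inf|\phi''|)^{-1/2}(\sup|p|+\int|p'|)$ on an interval. With (2.4) and (2.5) it yields $\sup|g_0^{(j)}|\le C_{j,M}\Omega^{j+1}/\sqrt r$.

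Take $g=c\sqrt r\,\operatorname{Re}g_0/(\sqrt M\,\Omega\,\Phi)$ with $c$ small. For any prescribed $B$, a large $M$ gives
$$\sup|g^{(j)}|\le C_{j,B}\Omega^j,\qquad\int_0^\infty g^2\le\frac r\Omega,\qquad g(0)-2\int_0^\infty Wg\ge B\sqrt r .\tag{2.8}$$
By (2.3), replacing $2W$ with $w_k$ changes the last expression by at most $C\sqrt r$, with $C$ independent of $B$. This proves (b). ∎

We now return to the actual design. From here on, $K$ is the standard Gaussian density, (D) holds and $n$ is large. The constant $\gamma>0$ is chosen small enough, depending only on $s$, for the finitely many estimates below. Put $R=n^{3\gamma}$. A superscript $\circ$ refers to the limiting design.

Three lemmas connect the two designs. The first uses the exponential weights of Combes and Thomas (1973).

**Lemma 1.** Let $\rho$ be any measure on $[0,\infty)$ with $\sup_x\rho([x,x+1])\lesssim1$, and let $AF=K*(F\rho)$.

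(a) If $\|A\|\le1$ and $\alpha=1/(4\Omega)$, then for $i\le k$ and $x\ge0$,
$$\|e^{\alpha\,\cdot}F_i\|_\rho\lesssim\|e^{\alpha\,\cdot}K_0\|_\rho,\qquad|F_i^{(j)}(x)|+|G_k^{(j)}(x)|\lesssim k^2e^{-\alpha x}.$$

(b) If $\lambda\ge\exp(-2n^\gamma)$, then $|W(x)|\lesssim\exp(4n^\gamma-n^{-\gamma}x)$ for $x\ge0$.

The hypothesis on $\rho=\mu/D$ holds for every design, since $D\ge K(1)\mu([x,x+1])$ on $[x,x+1]$.

**Proof.** For $0<\alpha\le1/4$, the operator $A_\alpha=e^{\alpha x}Ae^{-\alpha x}$ on complex $L^2(\rho)$ has kernel $e^{\alpha^2/2}K(x-y-\alpha)$. For compactly supported $F$,
$$\langle A_\alpha F,F\rangle_\rho=\frac{e^{\alpha^2/2}}{2\pi}\int e^{-i\alpha\xi}e^{-\xi^2/2}|\widehat{F\rho}(\xi)|^2d\xi .$$
On $|\xi|>1/(2\alpha)$, use $e^{-\xi^2/2}\le e^{-1/(16\alpha^2)}e^{-\xi^2/4}$ and Schur's test. This shows that the numerical range of $A_\alpha$ lies within $Ce^{-1/(16\alpha^2)}$ of the sector
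$$\{z:|z|\le1.04\|A\|,\ |\arg z|\le1/2\}.$$

In (a), this distance is $Ck^{-2}$, and $|1-z|\le1$ on the sector. Crouzeix and Palencia (2017) proved that the norm of a polynomial in a bounded Hilbert space operator is at most $1+\sqrt2$ times its supremum on the numerical range. Hence $\|(I-A_\alpha)^i\|\lesssim1$ for $i\le k$, which is the first bound.

In (b), take $\alpha=n^{-\gamma}$. The distance is then at most $\lambda/2$, so $\|(A_\alpha+\lambda)^{-1}\|\le2/\lambda$ and $\|e^{\alpha\,\cdot}W\|_\rho\lesssim1/\lambda$.

The Cauchy-Schwarz inequality gives $|(AF)^{(j)}(x)|\lesssim e^{-\alpha x}\|e^{\alpha\,\cdot}F\|_\rho$. The pointwise bounds now follow from $F_i=K_0-AG_i$ and $\lambda W=K_0-AW$. ∎

For $k\le\exp(n^\gamma)$, integrals of these functions over $x>R$, even with polynomial weights, are thus $O(\exp(-n^{2\gamma}/2))$. This is smaller than any fixed power of $1/(nk)$, and we call such terms *negligible*.

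The next lemma is a local polynomial bound. Bounds of this kind are also used by Hou and Li (2026).

**Lemma 2.** If $F\in H$, $\lambda\ge\exp(-2n^\gamma)$ and $I$ is an interval of length $|I|\le1$, then
$$|I|^j\sup_I|F^{(j)}|\lesssim n^{(2j+1)\gamma}\{|I|^{-1/2}\|F\|_{L^2(I)}+\lambda^{1/2}\|F\|_H\}.$$

**Proof.** Fourier inversion gives $|F^{(p)}|\le(2^pp!)^{1/2}\|F\|_H$ for all $p$. So the Taylor polynomial $\pi$ of degree $p=\lceil n^\gamma\rceil$ at the centre of $I$ approximates $F,\dots,F^{(j)}$ on $I$ within $C_je^{-p}\|F\|_H$. The Markov and Nikolskii inequalities give $|I|^j\sup_I|\pi^{(j)}|\lesssim p^{2j+1}|I|^{-1/2}\|\pi\|_{L^2(I)}$. Combining these proves the claim. ∎

Consider bandwidths in the range
$$n^{-2/5}\le h\le n^{-1/(4s+2)} .\tag{2.9}$$
Put $c_0=\min\{1/10,1/(4s+2)\}$. Let $\zeta$ denote any quantity of order $O(n^{-c_0+C\gamma})$, with $C$ depending only on $s$. For small $\gamma$, every such quantity below is $O(n^{-c_0/2})$.

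**Lemma 3.** Assume (2.9) and $\lambda\ge\exp(-2n^\gamma)$. Then $\sup_x\mu([x,x+1])\lesssim1$, and $D=D^\circ+\zeta$ on $[0,R]$. For Lipschitz $G$ and $t\le2R$,
$$\Big|\int_{[0,t]}G\,d\mu-\int_0^tG\,dx\Big|\le\zeta\sup_{[0,t]}(|G|+|G'|).\tag{2.10}$$
For $F\in H$,
$$\sup_{[0,R]}|F^{(j)}|\lesssim n^{(2j+1)\gamma}\|F\|_\lambda .\tag{2.11}$$
Moreover $N=N^\circ+\zeta$ and $P=P^\circ+\zeta$. If $|g|+|g'|\lesssim n^\gamma$ and $t\le R$, then
$$\int Wg\,d\mu=\int_0^\infty W^\circ g\,dx+\zeta,\qquad\int_{[0,t]}|W|\,d\mu=\int_0^t|W^\circ|\,dx+\zeta .\tag{2.12}$$
All of this remains true if $D$ and $D^\circ$ are both replaced by the constant $1/2$.

**Proof.** By (D), unit intervals have bounded $\mu$-mass, and $|\mu([0,t])-t|\lesssim h^{-1}n^{-1/2}\log n+hR^2$ for $t\le2R$. Integration by parts gives (2.10), and taking $G=K_x$ gives the claim on $D$. So (2.10) also holds for the pair $\rho,\rho^\circ$ when $t\le R$.

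Put $[F]^2=\int_0^RF^2d\rho^\circ+\lambda\|F\|_H^2$. Lemma 2 now gives
$$\Big|\int_{[0,R]}FG\,d(\rho-\rho^\circ)\Big|\le\zeta[F][G],\qquad F,G\in H .$$
In particular $[F]\lesssim\|F\|_\lambda$, which gives (2.11). Also $[W^\circ]^2\le W^\circ(0)\lesssim n^\gamma[W^\circ]$, so $[W^\circ]\lesssim n^\gamma$.

Let $\Delta=W-W^\circ$. Pair the equation $(A+\lambda)W=(A^\circ+\lambda)W^\circ$ with $\Delta$ in $H$. Up to negligible terms, this gives
$$[\Delta]^2=\int_{[0,R]}W\Delta\,d(\rho^\circ-\rho)\le\zeta([W^\circ]+[\Delta])[\Delta].$$
Hence $[\Delta]\le\zeta$, and $\sup_{[0,R]}|\Delta|\le\zeta$ by Lemma 2. The claims on $N$ and $P$ follow. Finally, (2.12) follows from (2.10), since Lemma 2 bounds $W^\circ$ and its derivative on $[0,R]$ by $n^{C\gamma}$. ∎

**Theorem 2.** Let $K$ be Gaussian and $s>1$, and assume (D). There is $\gamma>0$, depending only on $s$, such that for large $n$, all $h$ satisfying (2.9) and all $2\le k\le\exp(n^\gamma)$,
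$$\sup_{m\in\Sigma(s)}|E\tilde m_k(0)-m(0)|\asymp\sqrt{\log k}\,\Big(\frac hk+h_e^s\Big),\qquad\operatorname{Var}\tilde m_k(0)\asymp\frac{(\log k)^{3/2}}{nh} .$$
In particular (1.1) holds.

**Proof.** Let $\lambda=1/k$, and recall that $r\asymp\Omega^2=2\log k$. By (2.7) and Lemma 3, $P(\lambda)\asymp\Omega^3$, and
$$N(\lambda')\asymp\sqrt{\log(1/\lambda')}\qquad\text{for }\exp(-2n^\gamma)\le\lambda'\le1/2 .$$

For $0<\kappa<1$, the ranges $t>\lambda$ and $t<\kappa^2\lambda$ contribute at most $4\kappa N(\lambda)$ and $4\kappa N(\kappa^2\lambda)$ to the integral $N(\kappa\lambda)$. Both $N(\lambda)$ and $N(\kappa^2\lambda)$ are at most $CN(\kappa\lambda)$, with $C$ independent of $\kappa$. A small fixed $\kappa$ therefore gives
$$\omega([\kappa^2\lambda,\lambda])\gtrsim\lambda\Omega .\tag{2.13}$$

Next, $(1-t)^i\lesssim\{1+(i+2)t\}^{-3}$ on $[0,1]$. Comparing integrands with that of $N$, and using (2.13) for the lower bound, we get for $i\le k$
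$$\|F_i\|_H^2\lesssim\frac\Omega{i+1},\qquad\|F_{k-1}\|_\lambda+\|F_k\|_\lambda\lesssim\frac{\Omega^{1/2}}k,\qquad F_{k-1}(0)=\int(1-t)^{k-1}d\omega\asymp\frac\Omega k .\tag{2.14}$$

*(i) Approximation of bias*

*Polynomials.* Clearly $e_k(1)=0$. For the Gaussian kernel, $(I-S)x=-D'/D$. By (2.2), (2.10), (2.11) and (2.14),
$$-e_k(x)=\frac{\nu_{k-1}(D')}{D(0)}=-\frac1{D(0)}\int F_{k-1}'\,d\mu=\frac{F_{k-1}(0)+\zeta/k}{D(0)}\asymp\frac\Omega k .\tag{2.15}$$
Since $xK(x-y)=(y+\partial_y)K(x-y)$, we also have
$$|e_k(x^j)|=\frac1{D(0)}\Big|\int(y+\partial_y)^jF_k(y)\,d\mu(y)\Big|\lesssim\frac{n^{C\gamma}}k,\qquad2\le j\le l .$$
So the Taylor polynomial of $m(h\,\cdot)$ of degree $l$ at $0$ contributes $O(h\Omega/k)$ to the bias.

*Total absolute weight.* We claim that
$$\int|G_k|\,d\mu\lesssim\Omega .\tag{2.16}$$

First consider $x>\Omega$. The Gaussian identities $A(xF)=xAF+(AF)'$ and $xK_0+K_0'=0$ give $xG_{i+1}=(I-A)(xG_i)-F_i'$. Hence
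$$xG_k=-\sum_{i=0}^{k-1}(I-A)^{k-1-i}F_i' .$$
By Lemma 1(a), $\nu_i$ has total variation $O(k\Omega^{1/2})$. Splitting the following integral at $|\xi|=2\Omega$ gives
$$\|F_i'\|_H^2=\frac1{2\pi}\int\xi^2\hat K|\hat\nu_i|^2\le4\Omega^2\|F_i\|_H^2+\frac{C\Omega^2}{k^2}\lesssim\frac{\Omega^3}{i+1}.\tag{2.17}$$
The spectral theorem gives $\|(I-A)^jF\|_\rho\le(j+1)^{-1/2}\|F\|_H$. Therefore
$$\|xG_k\|_\rho\lesssim\Omega^{3/2}\sum_{i<k}\{(k-i)(i+1)\}^{-1/2}\lesssim\Omega^{3/2}.$$
As $D\lesssim1$ and $\int_{x>\Omega}x^{-2}d\rho\lesssim1/\Omega$, the Cauchy-Schwarz inequality shows that $x>\Omega$ contributes $O(\Omega)$ to (2.16).

By (2.3), (2.12) and (2.6), the interval $[0,\Omega]$ contributes $O(\Omega+\int_0^\Omega|u_*|)$. For $|\xi|\ge2\Omega$, (2.4) and (2.5) give $|T_*'|\lesssim V/\xi^2+1/|\xi|$. Let $X\ge1/V$. Plancherel's identity, with a split at $|\xi|=4(\Omega+\sqrt{V/X})$, gives
$$\int_X^{2X}u_*^2\lesssim\int|T_*(\xi-1/X)-T_*(\xi)|^2d\xi\lesssim\Omega+\sqrt{V/X}.$$
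Thus $\int_X^{2X}|u_*|\lesssim(X\Omega)^{1/2}+(VX)^{1/4}$, and the sum over $X=2^j/V\le\Omega$, $j\ge0$, is $O(\Omega)$. Finally $\int_0^{1/V}|u_*|\le V^{-1/2}\|u_*\|_2\lesssim1$. This proves (2.16).

*Low frequencies.* Let $R_0=6\Omega^3$, so that $e^{-R_0/(4\Omega)}=k^{-3}$. Let $|\tau|\le\Omega/2$. By (2.2),
$$D(0)\,e_k(e^{i\tau\,\cdot})=\int\nu_k(K_ye^{i\tau\,\cdot})\,d\mu(y).$$
A Gaussian integral gives $\|K_ye^{i\tau\,\cdot}\|_H^2=K(0)e^{\tau^2}\le k^{1/2}$. So the integrand is at most $k^{1/4}\|F_k\|_H\lesssim\Omega^{1/2}k^{-1/4}$ in modulus. By Lemma 1(a) it is also $O(k^2e^{-y/(4\Omega)})$. Using the first bound for $y\le R_0$ and the second for $y>R_0$, we get
$$|e_k(e^{i\tau\,\cdot})|\lesssim\Omega^Ck^{-1/4}.\tag{2.18}$$

*Taylor remainder.* Extend $m$ beyond $1$ by keeping $m^{(l)}$ constant. Let $g$ be the Taylor remainder of $m(h\,\cdot)$ on $[0,\infty)$, extended by zero to the left. Let $g_1=g\,\chi_0(\cdot/R_0)$, where $\chi_0$ is smooth, equals $1$ on $(-\infty,1]$ and vanishes on $[2,\infty)$. Then $g_1^{(l)}$ has Hölder constant $O(h^s)$, and $\|g_1\|_1\lesssim h^sR_0^{s+1}$.

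Fix a Schwartz function $\varphi$ whose transform equals $1$ near $0$ and is supported in $[-1/2,1/2]$. Put $g_2=g_1*\Omega\varphi(\Omega\,\cdot)$, so that $\sup|g_1-g_2|\lesssim(h/\Omega)^s$. Lemma 1(a), (2.16) and (2.18) give, respectively,
$$|e_k(g-g_1)|\lesssim\frac{h^s\Omega^C}k,\qquad|e_k(g_1-g_2)|\lesssim\Omega\Big(\frac h\Omega\Big)^s,\qquad|e_k(g_2)|\lesssim\frac{h^s\Omega^C}{k^{1/4}} .$$
Since $k=e^{\Omega^2/2}$, all three are $O(\Omega(h/\Omega)^s)$. This proves the upper bound for the bias.

*Lower bound.* By (2.15), the function $m(x)=x$ has bias of order $h\Omega/k$. Next take $g$ from (2.8). By (2.2), (2.3), (2.10) and (2.12),
$$e_k(g)\ge B\sqrt r-C\sqrt r-o(1),$$
with $C$ independent of $B$. A fixed large $B$ gives $e_k(g)\gtrsim\Omega$. For small $c$, the function $m(x)=c(h/\Omega)^sg(x/h)$ belongs to $\Sigma(s)$, and its absolute bias is at least of order $\Omega(h/\Omega)^s$.

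*(ii) Approximation of variance*

By (2.1),
$$\operatorname{Var}\tilde m_k(0)=\frac{\sigma^2}{nhf(0)D(0)^2}\int G_k^2\,d\mu .$$
Up to a negligible term, the integral is comparable to $\|G_k\|_\rho^2=\int tq(t)^2d\omega$. This is $O(\Omega^3)$ by (2.3).

Also by (2.3), it is at least $\int t(t+\lambda)^{-2}d\omega=P(\lambda)-N(\lambda)$. By (2.13), the last integral is at least $c\Omega\gtrsim N(\lambda)$. Adding these two lower bounds gives $\|G_k\|_\rho^2\gtrsim P(\lambda)\asymp\Omega^3$. ∎

We can now optimize without any restriction on the bandwidth.

**Theorem 3.** Let $K$ be Gaussian and $s>1$, and assume (D). There is $\gamma>0$, depending only on $s$, such that for large $n$
$$\inf_{h>0,\ 2\le k\le\exp(n^\gamma)}\mathrm{MSE}^*(\tilde m_k)\asymp n^{-2s/(2s+1)}\log n .$$
A sequence of tunings in this range attains this order if and only if
$$h\asymp n^{-1/(2s+1)}\sqrt{\log n},\qquad k\gtrsim n^{(s-1)/(2s+1)}\sqrt{\log n},\qquad\log k\lesssim\log n .$$

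**Proof.** We first show that bandwidths outside (2.9) lose a power of $n$.

*(i) Small bandwidths*

Let $h<n^{-2/5}$, and let $z_1$ be the smallest design point. Every design point has $\rho$-mass at least $1/n$. For $\alpha=1/(4\Omega)$ we have $\|e^{\alpha\,\cdot}K_0\|_\rho\lesssim e^{\alpha z_1}K(z_1)$. Also $nhf(0)D(0)\ge K(z_1)$. So Lemma 1(a) and (2.1) give
$$|v_i|\lesssim\sqrt n\,k\,e^{-\alpha(z_i-z_1)} .$$
Since $\sum v_i=1$, the points with $z_i\le z_1+R$ carry total weight at least $1/2$. By (D) there are $O(n^{3/5+3\gamma})$ of them. The variance is therefore at least of order $n^{-3/5-3\gamma}$, while $2s/(2s+1)>2/3$.

*(ii) Large bandwidths*

Let $h>n^{-1/(4s+2)}$, $\bar h=\min(h,1)$ and $I=[0,\bar h/h]$. By (D), $\sum_jK(z-z_j)\asymp n\bar h$ for $z\in I$, so each observation in $I$ contributes $\rho$-mass of order $1/(n\bar h)$. For $F\in H$, integration by parts gives
$$\frac1{|I|}\int_IF^2\lesssim\|F\|_\rho^2+\frac{\log n}{\sqrt n\,\bar h}\sup_I\big(F^2+|I||FF'|\big).$$
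Lemma 2 allows the last term to be absorbed, and yields $\sup_I|F|\lesssim n^\gamma\|F\|_\lambda$.

Taking $F=W$ gives $P(\lambda)\lesssim n^{2\gamma}$. By (2.3) and $N\le P$, it follows that $\sup_I(|W|+|G_k|)\lesssim n^{2\gamma}$. Hence $|v_i|\lesssim n^{2\gamma}/(n\bar h)$ for $z_i\in I$.

With $t=\bar hn^{-3\gamma}$, the points $x_i\le2t$ thus carry total absolute weight $o(1)$. The function $m(x)=ct^s\chi_0(x/t)$ lies in $\Sigma(s)$ for small $c$. Its squared bias is at least of order $t^{2s}\ge n^{-s/(2s+1)-6s\gamma}$.

*(iii) Intermediate bandwidths*

Under (2.9), formula (1.1) gives
$$\mathrm{MSE}^*(\tilde m_k)\gtrsim(nk)^{-2/3}+n^{-2s/(2s+1)}\log k .$$
If $k\le n^{(s-1)/(4s+2)}$, the first term loses a power of $n$. Otherwise $\log k\gtrsim\log n$, and the lower bound follows.

In the latter case, the stated order is attained exactly when $\log k\asymp\log n$, $h_e\asymp n^{-1/(2s+1)}$ and $h/k\lesssim h_e^s$. These are the conditions of the theorem. ∎

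The same price is paid by the Gaussian kernel ridge estimator
$$\check m(x)=\sum_{i,j}K\Big(\frac{x-x_i}h\Big)\big[(\mathbf K+\Lambda I)^{-1}\big]_{ij}Y_j,\qquad\mathbf K_{ij}=K(z_i-z_j).$$
With Gaussian errors, this is the posterior mean under a centred squared exponential Gaussian process prior.

**Theorem 4.** Let $K$ be Gaussian and $s>1$, and assume (D). There is $\gamma>0$, depending only on $s$, such that for large $n$
$$\inf_{h>0,\ \Lambda\ge\exp(-n^\gamma)}\mathrm{MSE}^*(\check m)\asymp n^{-2s/(2s+1)}\log n .$$

**Proof.** For any $c_n\ge1/n$, put $\rho=c_n\sum_i\delta_{z_i}$ and $\lambda=c_n\Lambda\ge\exp(-2n^\gamma)$. Then $\check m(0)=\sum_iv_iY_i$ with $v_i=c_nW(z_i)$. The bias is $-\nu(m(h\,\cdot))$, where $\nu=\delta_0-W\rho$ and $K*\nu=\lambda W$.

*(i) Lower bound*

If $h<n^{-2/5}$, take $c_n=1/n$. By Lemma 1(b), the weights with $z_i>R$ are negligible. Either $\sum v_i\le3/4$, and $m=1$ has absolute bias at least $1/4$, or the variance bound in part (i) of the previous proof applies.

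If $h>n^{-1/(4s+2)}$, take $c_n=1/(n\bar h)$. Part (ii) of that proof applies with $W$ in place of $G_k$.

Under (2.9), take $\rho=2\mu$ and $k=1/\lambda$. This is the case $D=D^\circ=1/2$ of Lemma 3. The proofs of (2.4)–(2.8) apply with $\Phi$ replaced by $1/2$. They become simpler, since then $U=1$ and $\beta=\delta_0/2$.

Moreover, for any $k>0$, choosing $\psi=1+2k\hat K$ instead makes $\Gamma=0$. Thus $|T|^2=1/(1+2k\hat K)$ exactly. The function $T$ is continuous by Lemma 1(b), so (2.12) gives
$$|\nu(1)|=(1+2k)^{-1/2}+\zeta .$$
If $k\le n^{c_0/2}$, the squared bias at $m=1$ is therefore at least of order $n^{-c_0/2}$.

Otherwise $\Omega^2\gtrsim\log n$. The variance has order $(P-N)/(nh)\asymp\Omega^3/(nh)$. By (2.8) and (2.12), the worst-case absolute bias is at least of order $\Omega(h/\Omega)^s$. Hence $\mathrm{MSE}^*(\check m)\gtrsim\Omega^2n^{-2s/(2s+1)}$.

*(ii) Upper bound*

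Keep $\rho=2\mu$, and choose $\Lambda$ and $h$ so that $k=n^5$ and $h=\Omega n^{-1/(2s+1)}$. The Gaussian identities used for (2.16) give $(A+\lambda)(xW)=-\lambda W'$.

The total variation of $\nu$ is $O(n)$, so the splitting in (2.17) gives $\|\lambda W'\|_H^2\lesssim\lambda\Omega^3$. Therefore $\|xW\|_\rho^2\le\lambda\|W'\|_H^2\lesssim\Omega^3$. The rest of the proof of (2.16) then yields $\int|W|d\rho\lesssim\Omega$.

Extend $m$ to a function supported in $[-1,2]$ with bounded Hölder norm. Put $g=m(h\,\cdot)$ and $g_2=g*\Omega\varphi(\Omega\,\cdot)$. Then $|\nu(g-g_2)|\lesssim\Omega(h/\Omega)^s$, and
$$|\nu(g_2)|\le\|\lambda W\|_H\|g_2\|_H\lesssim(\Omega/k)^{1/2}h^{-1/2}k^{1/8}\lesssim n^{-1}.$$
So the squared bias and the variance are both $O(\Omega^2n^{-2s/(2s+1)})$, with $\Omega^2=10\log n$. ∎

## 3. Concluding Remarks

The boundary orders $h^2$ and $h^4$ stated by Jo (1997) fail already in the limiting design. For a symmetric density $K$ with finite first moment, $(S-I)x=b_1(x)$, where $b_1(x)=\int_x^\infty tK(t)dt/\Phi(x)$. This function is nonincreasing, and $b_1(y)<b_1(0)$ whenever $\Phi(y)>1/2$. So for linear $m$, the bias of the twiced Nadaraya-Watson estimator at $0$ is
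$$2hm'(0)\int_0^\infty\{b_1(0)-b_1(y)\}K(y)dy,$$
and the integral is strictly positive.

For local linear smoothing with the uniform kernel, the corresponding operator satisfies $(S-I)x^2=-(1-4x+x^2)/6$ on $[0,1]$. For quadratic $m$, twicing then leaves the bias $-h^2m''(0)/72$ at $0$. In both cases the first-stage bias coefficient varies on the scale $h$, so it cannot be expanded as a function with bounded derivatives.

Uniform loss on $[0,1]$ dominates the loss at $0$. Hence, in the settings of Theorems 3 and 4, the squared uniform risk of either estimator exceeds the minimax rate $(\log n/n)^{2s/(2s+1)}$ of Stone (1982) by at least a factor of order $(\log n)^{1/(2s+1)}$. The lower bounds also hold unconditionally for random designs, since (D) has probability tending to one.

Theorems 2 to 4 give orders rather than constants, and they concern the Gaussian kernel in one dimension. They do not cover more than $\exp(n^\gamma)$ iterations or ridge parameters below $\exp(-n^\gamma)$. For other kernels we have treated only the limiting design.
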